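# Sharp Bounds on the Duality Gap of Multicarrier Resource Allocation with Individual Power Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the worst-case performance of dual methods for sum rate maximization with $K$ users, $N$ exclusively assigned subcarriers, concave rate functions and individual power budgets. Görtzen and Schmeink bounded the duality gap by $K/2$ times the largest rate on a shared subcarrier. Three improvements are proved. First, the worst-case gap per user is determined exactly for every class of concave rate functions. This lowers $K/2$ to the optimal factor $K/4$, and gives the optimal constant $\log_2(e)/e\approx0.531$ bits per user for Shannon rates. Second, a second-order bound is given for smooth rate functions that are also convex in the logarithm of the power. For Shannon rates with equal budgets, a fixed total power per subcarrier and gains in a fixed positive range, the relative gap is $O(K^2/N^2)$. Third, if the dual is formed with every power limited to its user's budget, then the optimal sum rate is at least $3/4$ of the dual value for arbitrary concave rate functions. This ratio is best possible and is achieved constructively.**

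***Index Terms*—Resource allocation, orthogonal frequency division multiple access (OFDMA), duality gap, randomized rounding, approximation algorithms.**

## I. Introduction

In a multiuser multicarrier system, every subcarrier is given to one user, and the users spread their transmit power over the subcarriers they receive. When each user has its own power budget, as in an OFDMA uplink, maximizing the sum rate is a hard mixed integer-continuous problem. Dual methods put a price on each budget and then treat the subcarriers separately. Their accuracy is limited by the duality gap.

Yu and Lui [1] showed that the gap vanishes under a time-sharing condition, and Luo and Zhang [2] gave convergence rates for the related spectrum management problem. For a finite number of exclusively assigned subcarriers, Görtzen and Schmeink [3] identified the dual value with the optimum of a relaxation in which subcarriers may be shared. They proved that some relaxed solution shares at most $K$ subcarriers, and that the gap is at most $K/2$ times the largest rate on a shared subcarrier. Their relative bound is $\rho K/(2N)$, where $\rho$ is the ratio of that rate to the average rate per subcarrier. The factor $\rho$ is unbounded in general. Estimates based on the Shapley–Folkman lemma [4]–[6] likewise add up the nonconvexities of a few exceptional blocks. Dey and Xu [7] obtain vanishing gaps for smooth blocks. Their result for sparse blocks, however, needs as many nonzero variables per block as there are coupling constraints, whereas a subcarrier carries one user and there are $K$ budgets.

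A second line of work concerns approximation ratios. For Shannon rates, the rate of a user is a submodular function of its set of subcarriers [8]. The ratio $1-1/e$ for submodular welfare [9] therefore applies, as do its improvements with demand queries [10], [11]. Rate functions of the form $\min\{p,b_{k,n}\}$ give the maximum budgeted allocation problem. Its natural linear program has the tight ratio $3/4$, or $1-\beta/4$ if no bid exceeds a fraction $\beta$ of its budget [12], [13], and a stronger program gives slightly more than $3/4$ [14]. Kell and Sun [15] found tight gaps when each user's value is a concave function of a single additive quantity. These results do not cover subcarriers that differ in their rate per unit of power. Lai et al. [16] allow arbitrary concave functions and achieve $2(\sqrt2-1)$, but only for identical users.

The contribution of this paper is a set of sharp bounds for heterogeneous users. We give a formula for the worst-case gap per user over any class of concave rate functions. For Shannon rates and related functions, we show that the first-order rounding losses cancel. Our main result extends the ratios $3/4$ and $1-\beta/4$ from budgeted allocation to arbitrary concave rate functions, where the ratio $3/4$ refers to the dual with powers limited to the budgets. We know of no earlier guarantee of $3/4$ for this problem, even with Shannon rates. Sum power minimization, which is also discussed in [3], is not treated here.

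Several tools come from earlier work. The absolute bounds use the rounding of Shmoys and Tardos [17]. Feng and Li [18] used the same rounding for Nash social welfare, where the constant $1/e$ also appears. The relative bound uses the structure of basic solutions from [19], the least-loaded rule of list scheduling [20], and a linearization of the rate functions as in [16]. Its new ingredient is a distribution on subcarrier sets that controls the budget overflow at all efficiency levels at once, even when the joint law of two subcarriers is prescribed.

Section II sets up the model. Section III contains the absolute and second-order bounds, and Section IV contains the relative bounds for arbitrary concave rate functions. Section V closes with open questions.

## II. Preliminaries

User $k\in\{1,\dots,K\}$ has a budget $P_k>0$ and obtains the rate $r_{k,n}(p)$ from power $p$ on subcarrier $n\in\{1,\dots,N\}$. As in [3], every rate function $r\colon\mathbb R_+\to\mathbb R_+$ is assumed to satisfy the following:

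1) $r$ is continuous and concave,
2) $r(0)=0$,
3) $r(p)/p\to0$ as $p\to\infty$.

Such a function is nondecreasing. Rates are measured in nats, and a *Shannon rate* is a function $\ln(1+gp)$ with $g>0$. Sum rate maximization with individual budgets is the problem

$$
\begin{aligned}
\text{(SRMPI)}\quad \underset{p_{k,n}\ge0,\ x_{k,n}\in\{0,1\}}{\text{maximize}}\quad&\sum_{k,n}x_{k,n}r_{k,n}(p_{k,n})\\
\text{subject to}\quad&\sum_n x_{k,n}p_{k,n}\le P_k\quad\text{for all }k,\\
&\sum_k x_{k,n}=1\quad\text{for all }n.
\end{aligned}
$$

Its optimal value is denoted by $\mathrm{OPT}$. Allowing $x_{k,n}\in[0,1]$ gives the problem with subcarrier sharing, (SRMPI-S), whose feasible points we call *relaxed points*. With $r^*_{k,n}(\lambda)=\sup_{p\ge0}\{r_{k,n}(p)-\lambda p\}$, the dual problem is

$$
\text{(SRMPI-D)}\quad\underset{\lambda_1,\dots,\lambda_K\ge0}{\text{minimize}}\quad\sum_k\lambda_kP_k+\sum_n\max_k r^*_{k,n}(\lambda_k).
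$$

Its optimal value is denoted by $D$. Table I lists the results.

**TABLE I. Overview of the Bounds.**

| Result | Rate functions | Bound |
|---|---|---|
| Prop. 4 | any class of concave functions | exact worst-case gap per user |
| Cor. 1 | concave | gap $\le K/4$ times the largest shared rate |
| Cor. 1 | concave, $pr'(p)\le1$ | gap $\le K/e$ |
| Prop. 5 | concave, differentiable, $pr'(p)$ nondecreasing | relative gap $\le\beta^2/4$ |
| Prop. 8 | concave | relative gap $\le\beta/4$ |
| Cor. 3 | concave, dual powers limited to the budgets | $\mathrm{OPT}\ge3/4$ of the dual value |

Here $\beta=\max_k\beta_k$ for a solution to (SRMPI-S), with $\beta_k$ defined in (1) below. We rely on two known results.

**Proposition 1** ([3, Prop. 5]). *Problems (SRMPI-S) and (SRMPI-D) have solutions, and both have the optimal value $D\ge\mathrm{OPT}$. Any solutions $(x,p)$ and $\lambda$ satisfy $\lambda_k(P_k-\sum_nx_{k,n}p_{k,n})=0$ for all $k$. If $x_{k,n}>0$, then $p_{k,n}$ maximizes $r_{k,n}(p)-\lambda_kp$, and $r^*_{k,n}(\lambda_k)=\max_jr^*_{j,n}(\lambda_j)$.*

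*Proof:* As shown in [3], the substitution $q_{k,n}=x_{k,n}p_{k,n}$ turns (SRMPI-S) into the maximization of a continuous concave function over a polytope with a Slater point. This gives the first claim. The others follow because equality must hold throughout

$$
D=\sum_{k,n}x_{k,n}r_{k,n}(p_{k,n})\le\sum_{k,n}x_{k,n}\big(r^*_{k,n}(\lambda_k)+\lambda_kp_{k,n}\big)\le\sum_n\max_jr^*_{j,n}(\lambda_j)+\sum_k\lambda_kP_k=D.\quad\blacksquare
$$

**Proposition 2** ([21]). *Let the edges of a bipartite graph have weights in $[0,1]$. One can sample in polynomial time a random edge set that contains each edge with probability equal to its weight, and in which the degree of each vertex is always the floor or the ceiling of its weighted degree.*

### Notation

For a relaxed point $(x,p)$, define

$$
R_k=\sum_nx_{k,n}r_{k,n}(p_{k,n}),\qquad\mathcal N_k=\{n\mid0<x_{k,n}<1\},\qquad\beta_k=\max_{n\in\mathcal N_k}\frac{p_{k,n}}{P_k}.\tag{1}
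$$

These are the relaxed rate of user $k$, its shared subcarriers, and its largest shared power relative to its budget. A maximum over the empty set is $0$, and $z^+=\max\{z,0\}$. The best rate of user $k$ on a set $S$ of subcarriers is

$$
f_k(S)=\max\Big\{\sum_{n\in S}r_{k,n}(q_n)\ \Big|\ q\ge0,\ \sum_{n\in S}q_n\le P_k\Big\}.
$$

A *rounding* of $(x,p)$ is a random partition $(S_1,\dots,S_K)$ of the subcarriers with $\Pr[n\in S_k]=x_{k,n}$. The *load* of user $k$ is $A_k=\sum_{n\in S_k}p_{k,n}$. Every rounding satisfies

$$
\mathbb EA_k\le P_k,\qquad\mathbb E\sum_{n\in S_k}r_{k,n}(p_{k,n})=R_k,\qquad\sum_k\mathbb Ef_k(S_k)\le\mathrm{OPT}.\tag{2}
$$

All distributions are finite, and outcomes of probability zero are ignored.

## III. Absolute Performance under Individual Budgets

### A. Rounding by Slots

By (2), a rounding loses rate only when a load exceeds its budget. The construction of [17] limits the fluctuation of each load to the power of one assigned subcarrier.

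**Proposition 3.** *Every relaxed point has a rounding for which there are constants $b_k$ such that, in every outcome,*

$$
b_k\le A_k\le b_k+\max_{n\in S_k\cap\mathcal N_k}p_{k,n}\quad\text{for all }k.\tag{3}
$$

*Proof:* Subcarriers with $x_{k,n}=1$ go to user $k$. For each $k$, sort $\mathcal N_k$ by nonincreasing power and represent its elements by consecutive half-open intervals of lengths $x_{k,n}$, which fill $[0,\ell_k)$. Let $u_k(t)$ be the power of the subcarrier whose interval contains $t$, and let $u_k(t)=0$ for $t\ge\ell_k$. The function $u_k$ is nonincreasing.

Give user $k$ the slots $[j-1,j)$ for $j=1,2,\dots$. Join a slot to each $n\in\mathcal N_k$ whose interval it meets, and weight the edge by the length of the overlap. Each shared subcarrier has weighted degree $1$. Slot $j$ has weighted degree at most $1$, with equality if $j\le\ell_k$. Prop. 2 therefore places each shared subcarrier in exactly one slot. No slot receives two subcarriers, and every slot with $j\le\ell_k$ receives one. Assigning each subcarrier to the owner of its slot gives a rounding.

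Fix $k$. Let $z_j$ be the power of the subcarrier in slot $j$, with $z_j=0$ if the slot is empty. Then $u_k(j)\le z_j\le u_k(j-1)$; for an empty slot this holds because $j>\ell_k$. Put $b_k=\sum_{n:\,x_{k,n}=1}p_{k,n}+\sum_{j\ge1}u_k(j)$. It follows that

$$
0\le\sum_{j\ge1}\big(z_j-u_k(j)\big)=A_k-b_k=z_1+\sum_{j\ge1}\big(z_{j+1}-u_k(j)\big)\le z_1.\quad\blacksquare
$$

### B. Performance for Concave Rate Functions

Suppose a user receives a subcarrier with probability $s$, and must then lower its power from $p$ to $sp$. The largest expected loss of this kind is

$$
\kappa(r,p)=\max_{0\le s\le1}s\,\big(r(p)-r(sp)\big).
$$

This quantity bounds the entire loss of a user, however many subcarriers it shares.

**Proposition 4.**

1) *For every relaxed point and every $k$, the rounding of Prop. 3 satisfies*
$$
\mathbb Ef_k(S_k)\ge R_k-\max_{n\in\mathcal N_k}\kappa(r_{k,n},p_{k,n}).
$$

2) *Let $\mathcal R$ be a nonempty class of rate functions. Over all instances with rate functions in $\mathcal R$ and arbitrary $K$, $N$ and budgets,*
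$$
\sup\frac{D-\mathrm{OPT}}K=\sup_{r\in\mathcal R,\ p>0}\kappa(r,p).
$$

*Proof:* For 1), drop the index $k$ and write $\bar\kappa$ for the maximum in the statement. Let $V=A-b\ge0$ and $v=\mathbb EV$. Then $b+v\le P$ by (2). In an outcome with $V\le v$, the powers $p_n$ respect the budget and no rate is lost.

Consider an outcome with $V>v$. Then $v>0$, since a nonnegative variable of mean zero vanishes. By (3), some $n\in S\cap\mathcal N$ has $p_n\ge V$. Lower this one power to $sp_n$, where $s=v/V$. The power saved is

$$
(1-s)p_n\ge V-v\ge A-P,
$$

so the budget is met. The rate lost is $r_n(p_n)-r_n(sp_n)\le\bar\kappa/s=\bar\kappa V/v$. The expected loss is thus at most $\bar\kappa$, and (2) gives 1).

For 2), the inequality "$\le$" follows by applying 1) to a solution to (SRMPI-S). For the converse, fix $r\in\mathcal R$, $p>0$ and a rational $s=N/K\in(0,1)$. Take $K$ users with budget $sp$ and $N$ subcarriers, all with rate function $r$. The relaxed point $x_{k,n}=1/K$, $p_{k,n}=p$ has value $Nr(p)$, which is optimal by Jensen's inequality. Without sharing, no subcarrier carries more power than $sp$, so $\mathrm{OPT}=Nr(sp)$. Hence

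$$
D-\mathrm{OPT}=Ks\,\big(r(p)-r(sp)\big).\tag{4}
$$

The claim follows by continuity in $s$. $\blacksquare$

**Corollary 1.**

1) *Every solution $(x,p)$ to (SRMPI-S) satisfies*
$$
D-\mathrm{OPT}\le\frac14\sum_k\max_{n\in\mathcal N_k}r_{k,n}(p_{k,n}).
$$
*For every even $K$, equality occurs with a positive gap.*

2) *If the right derivatives satisfy $p\,r'_{k,n}(p)\le w_k$ for all $k$, $n$ and $p>0$, then $D-\mathrm{OPT}\le\frac1e\sum_kw_k$. The constant $1/e$ cannot be lowered, even if every rate function is $\ln(1+p)$.*

*Proof:* Concavity gives $r(sp)\ge sr(p)$, so $\kappa(r,p)\le r(p)/4$. Equality in 1) follows from (4) with $r(t)=\min\{t,1\}$, $p=1$ and $s=1/2$.

Under the assumption of 2), integration gives $r_{k,n}(p)-r_{k,n}(sp)\le w_k\ln(1/s)$, and $\max_ss\ln(1/s)=1/e$. For $r(t)=\ln(1+t)$, the difference $r(p)-r(sp)$ tends to $\ln(1/s)$ as $p\to\infty$. Sharpness follows from Prop. 4. $\blacksquare$

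Part 1) halves the bound in [3, Eq. (13)]. Part 2) covers weighted Shannon rates. With $w_k=1$, it also covers the mutual information of any fixed unit-power constellation on a complex Gaussian channel with gain $g$. Indeed, the derivative of that function is $g\,\mathrm{mmse}(gp)$, which is nonincreasing and at most $g/(1+gp)$ [22]. In all these unweighted systems, the gap is at most $0.531$ bits per user, whatever the gains and budgets.

For comparison, treating each shared subcarrier separately, as in [3] and [6], can be made to yield one bit per user for Shannon rates. A subcarrier with $J$ users loses at most the entropy of its sharing factors, which is at most $(J-1)\ln2$, and the numbers $J-1$ sum to at most $K$ by [3, Prop. 7].

### C. Performance for Logarithmic Rate Functions

The extremal instances in (4) have fewer subcarriers than users. In the opposite regime, $\beta_k$ is typically small. A user can then adjust all its powers slightly, and can also spend the surplus when its load is below its budget. For the following class of rate functions, gains and losses cancel to first order.

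**Proposition 5.** *Let every $r_{k,n}$ be differentiable on $(0,\infty)$, with $p\,r'_{k,n}(p)$ nondecreasing. Let $(x,p)$ and $\lambda$ solve (SRMPI-S) and (SRMPI-D). Then the rounding of Prop. 3 satisfies, for every $k$,*

$$
R_k-\mathbb Ef_k(S_k)\le\frac{1+\min\{\beta_k,1\}}8\,\beta_k^2\,\lambda_kP_k\le\frac{\beta_k^2}4R_k.\tag{5}
$$

*The factor $1/8$ cannot be lowered, for any rounding, even for Shannon rates.*

*Proof:* Drop the index $k$. The assumption says that $t\mapsto r_n(e^t)$ is convex. If $x_n>0$ and $p_n>0$, Prop. 1 gives $r_n'(p_n)=\lambda$. Hence, whenever $x_n>0$,

$$
r_n(sp_n)\ge r_n(p_n)+\lambda p_n\ln s\quad\text{for all }s>0.\tag{6}
$$

If $\lambda=0$, letting $s\to0$ shows that $R=0$, and (5) is trivial.

Let $\lambda>0$. Then $Z=A/P$ has mean $1$ by Prop. 1. If $Z>0$, divide all powers on $S$ by $Z$, which meets the budget exactly. By (6),

$$
f(S)\ge\sum_{n\in S}r_n(p_n)-\lambda P\,Z\ln Z.
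$$

This also holds for $Z=0$, with $0\ln0=0$. The expected loss is therefore at most $\lambda P\,\mathbb Eh(Z)$, where $h(z)=z\ln z-z+1$.

For $z\ge1$, we have $h(z)\le(z-1)^2/2$. For $0\le y\le1$,

$$
h(1-y)=\sum_{j\ge2}\frac{y^j}{j(j-1)}\le\frac{y^2(1+y)}2.
$$

By (3), $Z$ lies in an interval of length $\beta_k$, which contains its mean $1$. Thus $1-Z\le\min\{\beta_k,1\}$ and $\operatorname{Var}Z\le\beta_k^2/4$. This proves the first inequality in (5). The second follows from $\lambda P=\sum_nx_n\lambda p_n\le R$, which holds because $r_n(p_n)-\lambda p_n\ge0$ whenever $x_n>0$.

For sharpness, take two users with unit budgets, $N=2m+1$ subcarriers with $m\ge1$, and all rates equal to $\ln(1+gp)$. Put $\ell=m+\frac12$ and $\varphi(t)=t\ln(1+g/t)$. By Jensen's inequality, $x_{k,n}=1/2$, $p_{k,n}=1/\ell$ is optimal, so $D=2\varphi(\ell)$ and $\beta_k=1/\ell$. Since $\varphi$ is concave, $\mathrm{OPT}=\varphi(m)+\varphi(m+1)$. As $g\to\infty$, we have $\lambda_k\to\ell$ and

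$$
D-\mathrm{OPT}\to m\ln m+(m+1)\ln(m+1)-2\ell\ln\ell\ge\frac1{4\ell},
$$

where the inequality holds because $(t\ln t)''=1/t$ is convex. The middle terms of (5), summed over both users, tend to $(1+1/\ell)/(4\ell)$. Letting $m\to\infty$ proves the claim. $\blacksquare$

Under simple conditions on the channel, $\beta_k$ can be bounded before the problem is solved.

**Corollary 2.** *Let $r_{k,n}(p)=\ln(1+g_{k,n}p)$ with $0<g_-\le g_{k,n}\le g_+$, and let $P_k=N\bar p/K$ for all $k$. With $\Gamma=\frac{g_+}{g_-}\big(1+\frac1{g_-\bar p}\big)$,*

$$
D-\mathrm{OPT}\le\frac{\Gamma K^2}{4N}\qquad\text{and}\qquad\frac{\mathrm{OPT}}D\ge1-\frac{\Gamma^2K^2}{4N^2}.
$$

*Proof:* Take solutions $(x,p)$ and $\lambda$. Since $r^*_{k,n}(0)=\infty$, each $\lambda_k$ is positive. Put $\nu_k=1/\lambda_k$. By Prop. 1, $p_{k,n}=(\nu_k-1/g_{k,n})^+$ whenever $x_{k,n}>0$. Some user $j$ has $\sum_nx_{j,n}\ge N/K$, and its budget forces $\nu_j\le\bar p+1/g_-$.

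Choose $n$ with $x_{j,n}>0$. We have $r^*_{k,n}(\lambda_k)=\chi(g_{k,n}\nu_k)$, where $\chi(t)=0$ for $t\le1$, and $\chi(t)=\ln t-1+1/t$ is strictly increasing for $t\ge1$. Prop. 1 therefore gives, for every $k$,

$$
g_{k,n}\nu_k\le\max\{1,g_{j,n}\nu_j\}\le g_+(\bar p+1/g_-).
$$

Hence $\nu_k\le\Gamma\bar p$. Since $\beta_kP_k\le\nu_k$, we obtain $\beta_k\le\Gamma K/N$ and $\beta_k\lambda_kP_k\le1$. Summing (5) over $k$ yields both claims. $\blacksquare$

For fixed $K$, $\bar p$ and $g_\pm$, the absolute gap thus tends to zero as $N$ grows. The relative gap is $O(1/N^2)$, compared with $O(1/N)$ in [3].

## IV. Relative Performance under Individual Budgets

We return to arbitrary concave rate functions and prove a relative bound that involves no ratio of rates. Define

$$
\eta(\beta)=\begin{cases}\beta/4,&0\le\beta\le2,\\1-1/\beta,&\beta>2.\end{cases}
$$

This function is increasing and at most $\beta/4$. For $\beta>0$, it equals $\max_{0\le t\le1}t(1-t/\beta)$.

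An overloaded user should withdraw power from its least efficient subcarriers. We therefore need to control the load on the $j$ most efficient subcarriers for all $j$ simultaneously. We first do this for one user, and then combine the users.

### A. Subcarrier Selection for a Single User

Drop the index $k$ and scale the powers so that the budget is $1$. We are given $x_n\in[0,1]$ and $p_n\ge0$ with $\sum_nx_np_n\le1$, and $p_n\le\beta$ whenever $0<x_n<1$. Write $p(S)=\sum_{n\in S}p_n$.

A *pair constraint* consists of a set $E$ of two shared subcarriers and a distribution $\pi$ on the subsets of $E$. It must include each $n\in E$ with probability $x_n$ and satisfy $\pi(\emptyset)=0$ or $\pi(E)=0$. We also allow the trivial constraint with $E=\emptyset$.

**Proposition 6.** *For every order of the subcarriers and every pair constraint $(E,\pi)$, there is a random set $S$ such that $\Pr[n\in S]=x_n$ for all $n$, the set $S\cap E$ has distribution $\pi$, and every initial segment $T$ of the order satisfies*

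$$
\mathbb E\big(p(S\cap T)-1\big)^+\le\eta(\beta)\sum_{n\in T}x_np_n.\tag{7}
$$

*Proof:* Write $\eta=\eta(\beta)$ and $\gamma(a)=a/(1-a)$. For $0\le a<1$ and $a\le z\le a+\beta$, we have

$$
(z-1)^+\le\eta\,\frac{z-a}{1-a}=\eta\,\big(z+\gamma(a)(z-1)\big).\tag{8}
$$

Only the case $z>1$ needs a proof. With $t=1-a$ and $d=z-a\le\beta$, the claim reads $t(1-t/d)\le\eta$, which holds since $0<t\le1$.

*Step 1: Conditional probabilities.* Call $\sigma\subseteq E$ a *state* if $\pi(\sigma)>0$. For $n\notin E$, choose numbers $y_n^\sigma\in[0,1]$ with $\sum_\sigma\pi(\sigma)y_n^\sigma=x_n$ so as to minimize

$$
\sum_\sigma\pi(\sigma)(m_\sigma-1)^+,\qquad\text{where }m_\sigma=p(\sigma)+\sum_{n\notin E}y_n^\sigma p_n.
$$

This is a linear program, and $y_n^\sigma=x_n$ is feasible. Every feasible choice satisfies

$$
\sum_\sigma\pi(\sigma)m_\sigma\le1.\tag{9}
$$

Call a state *heavy* if $m_\sigma>1$ and *light* if $m_\sigma<1$. Let $C$ be the set of $n\notin E$ with $p_n>0$ and $y_n^\sigma>0$ for some heavy $\sigma$. Then

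$$
y_n^\tau=1\quad\text{for all }n\in C\text{ and all light }\tau.\tag{10}
$$

Otherwise, for small $\varepsilon>0$, we could lower $y_n^\sigma$ by $\varepsilon/\pi(\sigma)$ and raise $y_n^\tau$ by $\varepsilon/\pi(\tau)$. This would decrease the objective by $\varepsilon p_n$.

*Step 2: Balancing within a state.* Draw $S\cap E=\sigma$ from $\pi$. Conditionally on $\sigma$, build the distribution of $S\setminus E$ by going through the subcarriers outside $E$ in the given order. Add subcarrier $n$ to the outcomes that currently have the smallest loads, up to total probability $y_n^\sigma$. Split one outcome if necessary. The resulting set has the required marginals.

After every step, any two loads differ by at most $\beta$. To see this, note that nothing changes in the differences if $y_n^\sigma\in\{0,1\}$. Otherwise $0<x_n<1$, so $p_n\le\beta$. If exactly one of two outcomes receives $n$, then it had the smaller or equal load. Their difference thus moves from $[0,\beta]$ into $[-\beta,\beta]$.

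*Step 3: The overflow.* Fix $T$ and put $Z=p(S\cap T)$. Let $z_\sigma$ be the smallest value of $Z$ in state $\sigma$. By Step 2, $Z\in[z_\sigma,z_\sigma+\beta]$ in that state. Also, $\mathbb E[Z\mid\sigma]\le m_\sigma$. Whenever $0\le a<1$ and $Z\in[a,a+\beta]$ in state $\sigma$, (8) gives

$$
\mathbb E[(Z-1)^+\mid\sigma]\le\eta\,\big(\mathbb E[Z\mid\sigma]+\gamma(a)(m_\sigma-1)\big).\tag{11}
$$

Every state with $m_\sigma\le1$ satisfies

$$
\mathbb E[(Z-1)^+\mid\sigma]\le\eta\,\mathbb E[Z\mid\sigma].\tag{12}
$$

Indeed, either $z_\sigma<1$ and (11) applies with $a=z_\sigma$, or $Z=1$ throughout the state. If no state is heavy, averaging (12) proves (7).

Suppose that some state is heavy. By (9), some state is light. Define

$$
c=p(C\cap T)+\min_\sigma p(\sigma\cap T),
$$

where the minimum is over all states. Either every state contains at most one element of $E$, or every state omits at most one. The numbers $p(\sigma\cap T)$ therefore differ by at most $\beta$. By the definition of $C$, it follows that $Z\le c+\beta$ in every heavy state. By (10), $Z\ge c$ in every light state, and in particular $c<1$.

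We claim that the inequality (11) with $a=c$ holds in every state.

- If $m_\sigma=1$, this is (12).
- If $\sigma$ is light, apply (11) with $a=z_\sigma\in[c,1)$. Then $\gamma(a)\ge\gamma(c)$ and $m_\sigma-1<0$.
- If $\sigma$ is heavy, put $a=\min\{z_\sigma,c\}$. Then $Z\in[a,a+\beta]$, so (11) applies. Here $\gamma(a)\le\gamma(c)$ and $m_\sigma-1>0$.

Averaging over the states and using (9) gives $\mathbb E(Z-1)^+\le\eta\,\mathbb EZ$, which is (7). $\blacksquare$

### B. Joint Rounding for All Users

The *support graph* of a relaxed point joins user $k$ to subcarrier $n$ if $x_{k,n}>0$. We call the point *basic* if each component of this graph contains at most one cycle. Pair constraints are all that is needed to coordinate the users on a cycle.

**Proposition 7.**

1) *Every relaxed point can be replaced by a basic one with the same powers, no new support edges, no larger $\beta_k$, and at least the same sum rate.*

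2) *For a basic point, there are pair constraints $(E_k,\pi_k)$ with the following property. For each $k$, let $\mu_k$ be any distribution on subcarrier sets that has marginals $x_{k,n}$ and induces $\pi_k$ on $E_k$. Then there is a rounding in which every $S_k$ has distribution $\mu_k$.*

*Proof:* For 1), we argue as in [19]. Fix the powers, keep only the variables $x_{k,n}$ in the support, and take an optimal vertex of the resulting linear program. The columns of its positive variables are linearly independent. The column of $x_{k,n}$ is zero outside the rows of user $k$ and subcarrier $n$. Each component therefore has at most as many edges as vertices, and so at most one cycle. No set $\mathcal N_k$ grows, so no $\beta_k$ grows.

For 2), treat the components independently. In a component without a cycle, choose any user $k$ as the root and draw $S_k$ from $\mu_k$.

In a component with a cycle, apply Prop. 2 to all edges at the subcarriers on the cycle, with weights $x_{k,n}$. Each such subcarrier $n$ receives exactly one owner, which is user $k$ with probability $x_{k,n}$. For a user $k$ on the cycle, let $E_k$ consist of its two neighbors on the cycle. The cycle has no chord, so the number of elements of $E_k$ that this user receives is the floor or the ceiling of $\sum_{n\in E_k}x_{k,n}$. This number is either always at most $1$ or always at least $1$. The distribution $\pi_k$ of the received subset is thus a pair constraint. Draw $S_k$ from $\mu_k$ conditioned on that subset. Users on no cycle have the trivial constraint.

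After the cycle edges are deleted, what remains is a collection of rooted trees whose roots have been decided. Proceed away from the roots by two rules:

- Let subcarrier $n$ have parent $k$. If $n\in S_k$, its owner is $k$. Otherwise, its owner is its child $j$ with probability $x_{j,n}/(1-x_{k,n})$.
- Let user $j$ have parent $n$. Draw $S_j$ from $\mu_j$ conditioned on $n\in S_j$ if $j$ owns $n$, and on $n\notin S_j$ otherwise.

We use induction on the depth. If $S_k$ has distribution $\mu_k$, the first rule gives $n$ to each neighbor $j$ with probability $x_{j,n}$. This is the probability of $n\in S_j$ under $\mu_j$, so the second rule gives $S_j$ the distribution $\mu_j$. Each subcarrier lies in the set of its owner and in no other set, so the sets form a partition. $\blacksquare$

### C. Performance for Concave Rate Functions

**Proposition 8.** *Every basic relaxed point has a rounding with*

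$$
\mathbb Ef_k(S_k)\ge\big(1-\eta(\beta_k)\big)R_k\quad\text{for all }k.\tag{13}
$$

*Consequently, every solution to (SRMPI-S) satisfies*

$$
\mathrm{OPT}\ge\big(1-\eta(\max_k\beta_k)\big)D.\tag{14}
$$

*Equality in (14) occurs with $\max_k\beta_k=\beta$ for every $\beta\in(0,2]$ and every rational $\beta>2$.*

*Proof:* Fix a user, drop its index and scale its budget to $1$. Define the efficiency $e_n=r_n(p_n)/p_n$, with $e_n=0$ if $p_n=0$. Number the subcarriers so that $e_1\ge\dots\ge e_N$, and put $e_{N+1}=0$ and $T_j=\{1,\dots,j\}$. Apply Prop. 6 with this order and the pair constraint from Prop. 7.

Given $S$, go through its elements in order and give each its power $p_n$ until the budget runs out. The last power may be partial. The resulting powers $q_n\le p_n$ satisfy $\sum_{n\in S\cap T_j}q_n=\min\{1,p(S\cap T_j)\}$. Concavity gives $r_n(q_n)\ge e_nq_n$. Summation by parts yields

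$$
f(S)\ge\sum_{j=1}^N(e_j-e_{j+1})\min\{1,p(S\cap T_j)\}.
$$

Since $\min\{1,z\}=z-(z-1)^+$, it follows from (7) that

$$
\mathbb Ef(S)\ge\big(1-\eta(\beta_k)\big)\sum_{j=1}^N(e_j-e_{j+1})\sum_{n\in T_j}x_np_n=\big(1-\eta(\beta_k)\big)R.
$$

Part 2) of Prop. 7 combines these distributions into one rounding, which proves (13). Part 1) of Prop. 7 and (2) then give (14).

For $\beta\in(0,2]$, we use the standard example for budgeted allocation [12]. Two users have unit budgets. One subcarrier has rate function $\min\{p,\beta\}$ for both. Each user has a further subcarrier with rate function $\min\{p,1-\beta/2\}$, which is worthless to the other user. Sharing the first subcarrier equally at power $\beta$ gives sum rate $2$. This is optimal because no rate exceeds its power. Without sharing, one user obtains $1$ and the other $1-\beta/2$. Hence $\mathrm{OPT}=(1-\beta/4)D$.

For $\beta=K/N>2$, use (4) with $r(t)=\min\{t,\beta\}$, $p=\beta$ and $s=1/\beta$. Then $D=K$ and $\mathrm{OPT}=K/\beta$. $\blacksquare$

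The first example shows that a loss of first order in $\beta$ is unavoidable for general concave rate functions. The second shows that $\mathrm{OPT}/D$ can be arbitrarily small, because the relaxation lets a user exceed its budget on a subcarrier that it holds only briefly. This is easily prevented. Let $\bar D$ be the optimal value of (SRMPI-D) when $r^*_{k,n}(\lambda_k)$ is replaced by

$$
\max_{0\le p\le P_k}\{r_{k,n}(p)-\lambda_kp\}.
$$

The modified dual still has $K$ multipliers and separates over the subcarriers.

**Corollary 3.** *Every instance satisfies*

$$
\tfrac34\bar D\le\mathrm{OPT}\le\bar D\le D,
$$

*and the constant $3/4$ is best possible.*

*Proof:* The functions $\bar r_{k,n}(p)=r_{k,n}(\min\{p,P_k\})$ are rate functions in the sense of Section II. They leave $\mathrm{OPT}$ unchanged and have the dual value $\bar D\le D$. In a solution to their relaxation, each $p_{k,n}$ can be replaced by $\min\{p_{k,n},P_k\}$ without loss. Then $\beta_k\le1$ for all $k$, and (14) applies. The first example in Prop. 8 with $\beta=1$ has $\bar D=2$ and $\mathrm{OPT}=3/2$. $\blacksquare$

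The proof is constructive and does not require an exactly optimal relaxed point. It uses one linear program to make the point basic, Prop. 2 on the cycles, and one linear program per user. The distributions $\pi_k$ are determined by their marginals. Each $\mu_k$ has at most $3(N+1)$ outcomes, because there are at most three states and each subcarrier splits at most one outcome per state. Suppose we are given a relaxed point with $p_{k,n}\le P_k$ and value at least $(1-\varepsilon)\bar D$, together with its rates. We can then sample in polynomial time a feasible allocation with expected sum rate at least $\frac34(1-\varepsilon)\mathrm{OPT}$.

## V. Conclusion

For sum rate maximization with concave rate functions and individual budgets, the worst-case duality gap per user is the supremum of $s(r(p)-r(sp))$ over the admissible rate functions, powers $p$ and fractions $s$. This gives the sharp constants $1/4$ in general and $1/e$ for Shannon rates. For differentiable rate functions with nondecreasing $pr'(p)$, the relative gap is at most quadratic in the largest fraction of a budget placed on a shared subcarrier. For arbitrary concave rate functions, limiting the dual powers to the budgets gives the tight ratio $3/4$.

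The example that attains $3/4$ is piecewise linear, and we have not determined the exact ratio for Shannon rates. The arguments also rely on the fact that a budget can always be restored by lowering powers. They therefore give no guarantee for sum power minimization with individual rate demands.
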